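\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrC}{\mathcal{C}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opD}{\mathsf{D}}
\newcommand{\opM}{\mathsf{M}}
\newcommand{\NC}{\mathsf{N}_{\scrC}}
\newcommand{\res}{\mathsf{J}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
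\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Strong convergence of penalty dynamics for constrained
variational inequalities via a two-point energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peypouquet, Qu and Staudigl showed that forward-backward and
forward-backward-forward dynamics with a penalty term and a Tikhonov term
converge strongly to the least-norm solution of a constrained variational
inequality. We give a short proof of both theorems, under weaker hypotheses.
The trajectory is compared with two points that do not move, rather than with
a path of regularized solutions. This removes the central path, and every
condition on the derivatives of the parameters, for the forward-backward
system. It does the same for the forward-backward-forward system, unless the
step size comes very close to its upper bound. Those remaining step sizes are
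covered by a brief tracking argument built on the same inequalities.
\end{abstract}

\noindent\textbf{Keywords:} Monotone inclusions, Exterior penalization,
Tikhonov regularization, Lyapunov functions

\section{Introduction}
\label{sec:intro}

This paper is about the following inclusion in a real Hilbert space $\scrH$.

\begin{problem}\label{prob:P}
The data are
\begin{itemize}
\item a maximally monotone operator $\opA:\scrH\to2^{\scrH}$;
\item a monotone, $\frac1\eta$-Lipschitz operator $\opD:\scrH\to\scrH$;
\item a $\mu$-cocoercive operator $\opB:\scrH\to\scrH$ whose zero set $\scrC$
is nonempty.
\end{itemize}
With $\NC$ the normal cone to $\scrC$, one seeks the point $z$ of least norm
among the solutions of
\begin{equation}\label{eq:P}\tag{P}
0\in\Phi(x)\eqdef\opA(x)+\opD(x)+\NC(x).
\end{equation}
\end{problem}

The model case is the minimization of a convex function over the minimizers of
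a smooth convex function $\Psi$, where $\opB=\nabla\Psi$. Peypouquet, Qu and
Staudigl \cite{PQS} replace the normal cone by a growing penalty and add a
vanishing Tikhonov term. This produces the field $V_t$, with Lipschitz constant
$L(t)$:
\[
V_t\eqdef\opD+\eps(t)\Id+\beta(t)\opB,\qquad
L(t)\eqdef\frac1\eta+\eps(t)+\frac{\beta(t)}{\mu}.
\]
Given a step size $\lambda(t)<1/L(t)$ and a time scale $\gamma(t)>0$, put
\begin{equation}\label{eq:p}
p(t)\eqdef\res_{\lambda(t)\opA}\bigl(x(t)-\lambda(t)V_t(x(t))\bigr),
\qquad\text{where }\res_{\lambda\opA}\eqdef(\Id+\lambda\opA)^{-1}.
\end{equation}
Their main result is that $x(t)\to z$ in norm along each of the systems
\begin{align}
\dot x(t)&=\gamma(t)\bigl(p(t)-x(t)\bigr),\label{eq:FB}\tag{FB}\\
\dot x(t)&=p(t)-x(t)+\lambda(t)\bigl[V_t(x(t))-V_t(p(t))\bigr].
\label{eq:FBF}\tag{FBF}
\end{align}

\subsection*{Our approach}

The proof in \cite{PQS} is organized around the \emph{central path}
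$\bar x(t)$, the zero of $\opA+V_t$. It shows that this path converges, that it
is differentiable, and that it moves slowly enough for the trajectory to follow
it. We instead fix a small $\delta>0$, take the zero $y$ of $\Phi+\delta\Id$,
and use the energy
\begin{equation}\label{eq:E}
E(t)\eqdef\norm{x(t)-z}^2+\frac{\eps(t)}{\delta}\norm{x(t)-y}^2 .
\end{equation}
The reason for this choice is easiest to see on the flow
$-\dot x\in\Phi(x)+\eps x$. There, monotonicity gives
\[
\tfrac{\mathrm d}{\mathrm dt}\norm{x-z}^2\le\eps\bigl(\norm z^2-\norm x^2\bigr),
\qquad
\tfrac{\mathrm d}{\mathrm dt}\norm{x-y}^2\le2\delta\inner{y,x-y}+\eps\norm y^2 .
\]
The weight $\eps/\delta$ completes the square, and its derivative can be
discarded because $\dot\eps\le0$:
\[
\dot E\le\eps\Bigl(-\norm{x-y}^2+\norm z^2-\norm y^2+\frac\eps\delta\norm y^2\Bigr).
\]
Since $y$ is close to $z$, the energy decreases until it is small. We shall
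carry out this computation for \eqref{eq:FB} and \eqref{eq:FBF} simultaneously.

\subsection*{Contributions and related literature}

The two theorems to be proved are set under
Assumptions~\ref{ass:data}--\ref{ass:gap} below. In \cite{PQS} it is also
required that $\opB$ be coercive, that $\beta$ be nondecreasing, and that
$\eps\beta\to\infty$. Theorem~13 of \cite{PQS} treats \eqref{eq:FB}, for
$\eta$-cocoercive $\opD$, under the conditions
\begin{equation}\label{eq:oldFB}
\int_0^\infty\gamma\lambda\eps(2-\lambda\eps)\dif t=\infty,\qquad
\frac{\abs{\dot\eps}+\abs{\dot\beta}}{\gamma\lambda\eps^2}\to0 .
\end{equation}
Theorem~16 of \cite{PQS} treats \eqref{eq:FBF} under the conditions
\begin{equation}\label{eq:oldFBF}
\int_0^\infty\omega\dif t=\infty,\qquad
\frac{\abs{\dot\eps}+\abs{\dot\beta}}{\eps\omega}\to0,\qquad\text{where }
\omega\eqdef(1-\lambda L)\Bigl(1+\frac{1+\lambda L}{\lambda\eps}\Bigr)^{-2}.
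\end{equation}
Assumption~\ref{ass:gap} is not repeated in these two statements. It is the
hypothesis (7) of \cite[Proposition~4]{PQS}, on which both proofs rest, and
Example~\ref{ex:gap} shows that both statements fail without it.

Theorems~\ref{th:FB} and~\ref{th:FBF} below contain these results and do not
use the three additional requirements. For \eqref{eq:FB}, only the integral
condition in \eqref{eq:oldFB} remains. For \eqref{eq:FBF}, the condition
$\int_0^\infty\lambda\eps\dif t=\infty$ suffices as soon as $1-\lambda L$ is
eventually at least a positive multiple of $\lambda\eps$, a quantity that tends
to zero. Only for the other step sizes do we use the central path. The weak
ergodic theorem for two penalties in \cite[Section~4]{PQS} is a separate result
and is not considered here.

Tracking a regularization path is the method of Attouch and Cominetti
\cite{AC96}. It was applied to splitting dynamics in \cite{BGMS} and combined
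with penalization in \cite{QS,PQS}. The recent paper \cite{QSP} analyzes an
inertial algorithm by tracking the zero of $\Phi+\eps\Id$ instead, assuming that
$z$ is interior to the domain of $\opA$. For the flow without penalty or
splitting, it is known that $\eps$ need not vary slowly: see Reich \cite{Reich}
for monotone $\eps$, and Cominetti, Peypouquet and Sorin \cite{CPS} for $\eps$
of bounded variation. The proof of this fact in \cite[Theorem~2.7]{BN} first
shows that the velocity vanishes, a step that we do not need.

We borrow several ideas. Testing a penalized trajectory against points of
$\gr(\Phi)$ comes from Attouch and Czarnecki \cite{AC10}, and bounding the error
by the Fitzpatrick function comes from Bo\c{t} and Csetnek \cite{BC14}. Comparing
with one regularized point, whose parameter is sent to zero only at the end, is
familiar from the theory of Halpern's iteration \cite{ST}. The estimates behind
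Lemmas~\ref{lem:FB} and~\ref{lem:FBF} are the usual ones for the
forward-backward step and for Tseng's step \cite{Tseng}. What appears to be new
is the energy \eqref{eq:E}, together with the two-point inequality of
Proposition~\ref{prop:two}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelims} proves the two-point inequality, which involves no
dynamics. Section~\ref{sec:dynamics} turns it into a convergence criterion and
applies the criterion to each system. No result of \cite{PQS} is used.

\section{Preliminaries}
\label{sec:prelims}

We write $\gr(\opM)$ and $\zer(\opM)$ for the graph and the zero set of an
operator $\opM$. The $\mu$-cocoercivity of $\opB$ means that
$\inner{\opB(x)-\opB(y),x-y}\ge\mu\norm{\opB(x)-\opB(y)}^2$ for all $x,y$. The
relation $\zeta\in\NC(u)$ means that $u\in\scrC$ and $\inner{\zeta,q-u}\le0$ for
all $q\in\scrC$. From monotone operator theory we need only the following
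textbook facts \cite[Chapters 20--25]{BauCom}.

\begin{fact}\label{fact}
Let $\opM$ be maximally monotone.
\begin{itemize}
\item[(i)] The set $\zer(\opM)$ is closed and convex. If $v_n\in\opM(u_n)$,
$v_n\to0$ and $u_n\rightharpoonup u$, then $u\in\zer(\opM)$.
\item[(ii)] For each $\delta>0$, the operator $\opM+\delta\Id$ has exactly one
zero.
\item[(iii)] If $F:\scrH\to\scrH$ is monotone and continuous, then $F$ and
$\opM+F$ are maximally monotone.
\end{itemize}
\end{fact}

\begin{lemma}\label{lem:gronwall}
Let $r\ge0$ be continuous with $\int_0^\infty r\dif t=\infty$, and let
$\alpha\in\R$. If $E$ is locally absolutely continuous and
$\dot E\le r(\alpha-E)$ a.e.\ on some half-line $[T,\infty)$, then
$\limsup_{t\to\infty}E(t)\le\alpha$.
\end{lemma}
\begin{proof}
The function $(E(t)-\alpha)\exp\int_0^tr$ is nonincreasing on $[T,\infty)$.
\end{proof}

\subsection{Perturbed solutions and the penalty gap}

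The next three assumptions are in force throughout, except in
Example~\ref{ex:gap}.

\begin{assumption}\label{ass:data}
The operators are as in Problem~\ref{prob:P}, the sum $\opA+\NC$ is maximally
monotone, and \eqref{eq:P} has a solution.
\end{assumption}

By Fact~\ref{fact}, $\Phi$ is maximally monotone and its least-norm zero $z$ is
well defined.

\begin{assumption}\label{ass:params}
The functions $\eps,\beta,\lambda,\gamma:\R_{\ge0}\to\R_{>0}$ are continuous,
and $\lambda L<1$. Moreover, $\eps$ and $\beta$ are locally absolutely
continuous, $\eps$ is nonincreasing, $\eps(t)\to0$ and $\beta(t)\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:gap}
For some $\xi\in\NC(z)$ with $-\xi\in\opA(z)+\opD(z)$, the \emph{penalty gap}
\[
g(t)\eqdef\sup_{q\in\scrH}\inner{\xi-\beta(t)\opB(q),q-z}
\]
satisfies $g(t)/\eps(t)\to0$.
\end{assumption}

In terms of the Fitzpatrick function of $\opB$ and the support function of
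$\scrC$, one has
$g=\beta\,[\varphi_{\opB}(z,\xi/\beta)-\sigma_{\scrC}(\xi/\beta)]$. Thus
Assumption~\ref{ass:gap} is condition (7) of \cite{PQS}, written in continuous
time.

The following classical lemma supplies the second reference point.

\begin{lemma}\label{lem:tikhonov}
The zero $y_\delta$ of $\Phi+\delta\Id$ satisfies
$\norm{y_\delta-z}^2\le\norm z^2-\norm{y_\delta}^2\to0$ as $\delta\downarrow0$.
\end{lemma}
\begin{proof}
Monotonicity of $\Phi$ gives $\inner{y_\delta,y_\delta-z}\le0$, which is the
stated inequality. In particular $\norm{y_\delta}\le\norm z$, so
$\delta y_\delta\to0$. By Fact~\ref{fact}(i), the weak limit of any sequence
$y_{\delta_n}$ with $\delta_n\to0$ is a zero of $\Phi$, and so has norm at least
$\norm z$. Weak compactness and weak lower semicontinuity of the norm now give
$\norm{y_\delta}\to\norm z$.
\end{proof}

At this second point we need no rate for the penalty gap, and therefore no
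hypothesis.

\begin{lemma}\label{lem:penalty}
If $\zeta\in\NC(y)$ and $\delta>0$, then
\[
h(t)\eqdef\sup_{q\in\scrH}
\Bigl\{\inner{\zeta-\beta(t)\opB(q),q-y}-\frac\delta2\norm{q-y}^2\Bigr\}\to0
\qquad\text{as }t\to\infty .
\]
\end{lemma}
\begin{proof}
The choice $q=y$ shows that $h\ge0$. If the claim fails, then cocoercivity and
$\opB(y)=0$ yield $\alpha>0$, times $t_n\to\infty$ and points $q_n$ with
\[
\alpha+\frac\delta2\norm{q_n-y}^2+\mu\beta(t_n)\norm{\opB(q_n)}^2
\le\inner{\zeta,q_n-y}.
\]
Hence $(q_n)$ is bounded and $\opB(q_n)\to0$. A subsequence converges weakly to
some $q$, which lies in $\scrC$ by Fact~\ref{fact}. Then
$\alpha\le\inner{\zeta,q-y}\le0$, a contradiction.
\end{proof}

\subsection{Two points single out the least-norm zero of $\Phi$}

For $(u,a)\in\gr(\opA)$ and $p\in\scrH$, define
\[
Q_t(p;u,a)\eqdef\Bigl\langle a+V_t\Bigl(\frac{p+u}2\Bigr),\,p-u\Bigr\rangle .
\]
We evaluate $V_t$ at the midpoint so that the same quantity serves both
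systems. From now on the argument $t$ is often omitted.

\begin{proposition}\label{prop:two}
For every $\rho>0$ there exist $\delta>0$, $T\ge0$ and pairs
$(z,a_z),(y,a_y)\in\gr(\opA)$ such that $\norm{y-z}\le\rho$ and
\begin{equation}\label{eq:two}
Q_t(p;z,a_z)+\frac{\eps(t)}\delta\,Q_t(p;y,a_y)
\ge\frac{\eps(t)}4\bigl(\norm{p-y}^2-\rho^2\bigr)
\qquad\forall t\ge T,\ \forall p\in\scrH .
\end{equation}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:tikhonov}, we can choose $\delta$ so that $y\eqdef y_\delta$
satisfies $\norm z^2-\norm y^2<\rho^2/2$, and then $\norm{y-z}\le\rho$. With
$\xi$ from Assumption~\ref{ass:gap}, write
\[
0=a_z+\opD(z)+\xi,\qquad -\delta y=a_y+\opD(y)+\zeta,
\]
where $a_z\in\opA(z)$, $a_y\in\opA(y)$ and $\zeta\in\NC(y)$. For any $(u,a)$
and $q=(p+u)/2$, we have $p-u=2(q-u)$, so the monotonicity of $\opD$ gives
\[
Q_t(p;u,a)\ge\frac\eps2\bigl(\norm p^2-\norm u^2\bigr)
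+2\inner{a+\opD(u)+\beta\opB(q),q-u}.
\]
Apply this to the two pairs and use the definitions of $g$ and $h$:
\begin{align*}
Q_t(p;z,a_z)&\ge\frac\eps2\bigl(\norm p^2-\norm z^2\bigr)-2g,\\
Q_t(p;y,a_y)&\ge-\frac\eps2\norm y^2-\delta\inner{y,p-y}
-\frac\delta4\norm{p-y}^2-2h .
\end{align*}
Since $\norm p^2-2\inner{y,p-y}=\norm{p-y}^2+\norm y^2$, the left-hand side of
\eqref{eq:two} is at least
\[
\eps\left[\frac{\norm{p-y}^2}4-\frac{\norm z^2-\norm y^2}2
-\Bigl(\frac{2g}\eps+\frac{2h}\delta+\frac{\eps\norm y^2}{2\delta}\Bigr)\right].
\]
The second fraction is smaller than $\rho^2/4$. The term in parentheses does
not depend on $p$, and it tends to zero by Assumptions~\ref{ass:params}
and~\ref{ass:gap} and Lemma~\ref{lem:penalty}.
\end{proof}

\section{Strong convergence of the penalty-regulated systems}
\label{sec:dynamics}

A \emph{solution} of \eqref{eq:FB} or \eqref{eq:FBF} is a locally absolutely
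continuous curve $x:\R_{\ge0}\to\scrH$ that satisfies the equation almost
everywhere. Both vector fields are continuous in $t$ and globally Lipschitz in
$x$, with a locally bounded constant. Hence every initial point determines a
unique solution.

By \eqref{eq:p}, we have $x-p-\lambda V_t(x)\in\lambda\opA(p)$. As $\opA$ is
monotone,
\begin{equation}\label{eq:res}
\inner{p-x,p-u}\le-\lambda\inner{a+V_t(x),p-u}\qquad\forall(u,a)\in\gr(\opA).
\end{equation}
We shall deduce that each system satisfies, for almost every $t$,
\begin{equation}\label{eq:diss}
\inner{\dot x,x-u}+m\,Q_t(p;u,a)+k\norm{x-p}^2\le0
\qquad\forall(u,a)\in\gr(\opA),
\end{equation}
with suitable continuous functions $m,k:\R_{\ge0}\to\R_{>0}$. Nothing else about
the dynamics will be used.

\begin{proposition}\label{prop:energy}
Let $x$ be locally absolutely continuous and satisfy \eqref{eq:diss}. If
\[
\int_0^\infty m\eps\dif t=\infty\qquad\text{and}\qquad
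\liminf_{t\to\infty}\frac{k}{m\eps}>0,
\]
then $x(t)\to z$ as $t\to\infty$.
\end{proposition}
\begin{proof}
Choose $c\in(0,1]$ with $4k\ge cm\eps$ for large $t$. Fix $\rho>0$, take
$\delta$ and $y$ from Proposition~\ref{prop:two}, and define $E$ by
\eqref{eq:E}. Using $\dot\eps\le0$, then \eqref{eq:diss} and \eqref{eq:two}, we
obtain for almost every large $t$
\begin{align*}
\tfrac12\dot E
&\le\inner{\dot x,x-z}+\frac\eps\delta\inner{\dot x,x-y}\\
&\le\frac{m\eps}4\bigl(\rho^2-\norm{p-y}^2\bigr)-k\norm{x-p}^2
\le\frac{m\eps}4\Bigl(\rho^2-\frac c2\norm{x-y}^2\Bigr).
\end{align*}
Once $\eps\le\delta$, we have $E\le3\norm{x-y}^2+2\rho^2$, and therefore
\[
\dot E\le\frac{cm\eps}{12}\Bigl(\frac{8\rho^2}c-E\Bigr).
\]
Lemma~\ref{lem:gronwall} gives $\limsup_{t\to\infty}\norm{x(t)-z}^2\le8\rho^2/c$,
and $\rho$ is arbitrary.
\end{proof}

\subsection{Forward-backward dynamics}

\begin{lemma}\label{lem:FB}
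If $\opD$ is $\eta$-cocoercive, every solution of \eqref{eq:FB} satisfies
\eqref{eq:diss} with $m=\gamma\lambda$ and $k=\gamma/2$.
\end{lemma}
\begin{proof}
Put $q=(p+u)/2$ and $v=V_t(x)-V_t(q)$. By the Cauchy--Schwarz inequality and
the cocoercivity of $\opD$ and $\opB$,
\[
\norm v^2\le L\bigl(\eta\norm{\opD(x)-\opD(q)}^2+\eps\norm{x-q}^2
+\beta\mu\norm{\opB(x)-\opB(q)}^2\bigr)\le L\inner{v,x-q}.
\]
Since $p-u=2(x-q)-2(x-p)$, it follows that
\[
\inner{v,p-u}\ge\frac2L\norm v^2-2\norm v\,\norm{x-p}\ge-\frac L2\norm{x-p}^2 .
\]
Now \eqref{eq:res} and $\lambda L<1$ yield
\begin{align*}
\gamma^{-1}\inner{\dot x,x-u}&=\inner{p-x,p-u}-\norm{x-p}^2\\
&\le-\lambda Q_t(p;u,a)-\lambda\inner{v,p-u}-\norm{x-p}^2\\
&\le-\lambda Q_t(p;u,a)-\tfrac12\norm{x-p}^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:FB}
Under Assumptions~\ref{ass:data}--\ref{ass:gap}, suppose that $\opD$ is
$\eta$-cocoercive and that $\int_0^\infty\gamma\lambda\eps\dif t=\infty$. Then
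every solution of \eqref{eq:FB} converges strongly to the least-norm solution of
\eqref{eq:P}.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:energy} with $m$ and $k$ from Lemma~\ref{lem:FB}.
Here $k/(m\eps)=1/(2\lambda\eps)>1/2$, because $\lambda\eps\le\lambda L<1$.
\end{proof}

\begin{remark}
The integral condition follows from \eqref{eq:oldFB}, so Theorem~\ref{th:FB}
contains \cite[Theorem~13]{PQS}. This condition cannot be weakened. Take
$\scrH=\R$, $\opA=\opD=0$ and $\opB=\Id-\Pi$, where $\Pi$ is the projection onto
$[-1,1]$. Then $z=0$, and the solution starting at $1$ is
$\exp(-\int_0^t\gamma\lambda\eps)$.
\end{remark}

\subsection{Forward-backward-forward dynamics}

Here $\opD$ is only monotone and Lipschitz. The $\eps$-strong monotonicity of
$V_t$, applied on each half of the segment $[u,p]$, gives
\begin{equation}\label{eq:sandwich}
\inner{a+V_t(u),p-u}+\frac\eps2\norm{p-u}^2\le Q_t(p;u,a)\le\inner{a+V_t(p),p-u}.
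\end{equation}

\begin{lemma}\label{lem:FBF}
Every solution of \eqref{eq:FBF} satisfies \eqref{eq:diss} with $m=\lambda$ and
$k=1-\lambda L$.
\end{lemma}
\begin{proof}
By \eqref{eq:res} and \eqref{eq:sandwich},
$\inner{\dot x,p-u}\le-\lambda\inner{a+V_t(p),p-u}\le-\lambda Q_t(p;u,a)$.
Since $V_t$ is $L$-Lipschitz, $\inner{\dot x,x-p}\le-(1-\lambda L)\norm{x-p}^2$.
Add the two inequalities.
\end{proof}

\begin{theorem}\label{th:FBF}
Under Assumptions~\ref{ass:data}--\ref{ass:gap}, put
$r\eqdef\min\{\lambda\eps,\,1-\lambda L\}$. Suppose that
$\int_0^\infty r\dif t=\infty$ and that at least one of the following holds:
\[
\text{\rm(a)}\quad\liminf_{t\to\infty}\frac{1-\lambda L}{\lambda\eps}>0;
\qquad\qquad
\text{\rm(b)}\quad\lim_{t\to\infty}\frac{\abs{\dot\eps}+\abs{\dot\beta}}{\eps r}=0 .
\]
Then every solution of \eqref{eq:FBF} converges strongly to the least-norm
solution of \eqref{eq:P}.
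\end{theorem}
\begin{proof}
Case (a) is Proposition~\ref{prop:energy} combined with Lemma~\ref{lem:FBF}.

In case (b), the coefficient $k$ may be too small for that proposition. As in
\cite{BGMS,PQS}, we then compare $x(t)$ with the zero $\bar x(t)$ of $\opA+V_t$,
which exists and is unique by Fact~\ref{fact}.

\emph{Step 1: $\bar x(t)\to z$.} Since $-V_t(\bar x)\in\opA(\bar x)$, the upper
bound in \eqref{eq:sandwich} shows that $Q_t(\bar x;u,a)\le0$ for all
$(u,a)\in\gr(\opA)$. Taking $p=\bar x$ in \eqref{eq:two}, we get
$\norm{\bar x-y}\le\rho$, and hence $\norm{\bar x-z}\le2\rho$, for all $t\ge T$.

\emph{Step 2: $x(t)-\bar x(t)\to0$.} Work on a half-line where $\norm{\bar x}$
and $\norm{\opB(\bar x)}$ are bounded by a constant $M$. The operator $\opA+V_t$
is $\eps(t)$-strongly monotone, and its value at $\bar x(s)$ contains
$(V_t-V_s)(\bar x(s))$. Therefore
\[
\eps(t)\norm{\bar x(s)-\bar x(t)}\le\norm{(V_t-V_s)(\bar x(s))}
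\le M\bigl(\abs{\eps(t)-\eps(s)}+\abs{\beta(t)-\beta(s)}\bigr).
\]
So $\bar x$ is locally absolutely continuous, hence differentiable almost
everywhere, and $\norm{\dot{\bar x}}=o(r)$ by (b). Put
$\theta=\norm{x-\bar x}^2$. Inequality \eqref{eq:diss} at
$(u,a)=(\bar x,-V_t(\bar x))$ and the lower bound in \eqref{eq:sandwich} give
\[
\inner{\dot x,x-\bar x}\le-\frac{\lambda\eps}2\norm{p-\bar x}^2
-(1-\lambda L)\norm{x-p}^2\le-\frac r4\,\theta .
\]
Consequently, by Young's inequality,
\[
\dot\theta\le-\frac r2\,\theta+2\sqrt\theta\,\norm{\dot{\bar x}}
\le\frac r4\Bigl(\frac{16\norm{\dot{\bar x}}^2}{r^2}-\theta\Bigr).
\]
Lemma~\ref{lem:gronwall} applies with every $\alpha>0$, so $\theta(t)\to0$.
\end{proof}

\begin{remark}\label{rem:FBF}
We have $\omega\le(1-\lambda L)(\lambda\eps)^2\le r$. Thus \eqref{eq:oldFBF}
implies both $\int_0^\infty r\dif t=\infty$ and (b), and Theorem~\ref{th:FBF}
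contains \cite[Theorem~16]{PQS}. Condition (a) holds whenever
$\limsup_{t\to\infty}\lambda L<1$. Under (a), the integral condition is
equivalent to $\int_0^\infty\lambda\eps\dif t=\infty$.
\end{remark}

\begin{remark}
Take $\eps=(1+t)^{-\sigma}$ and $\beta=(1+t)^s$ with $0<\sigma<s$, and let
$\gamma=1$ and $\lambda=1/(2L)$. Given Assumption~\ref{ass:gap}, both theorems
apply when $\sigma+s\le1$. By comparison, \eqref{eq:oldFB} requires
$\sigma+s<1/2$ and \eqref{eq:oldFBF} requires $\sigma+s<1/3$.
\end{remark}

\subsection{The role of the penalty gap}

The following example is not needed for the proofs. It shows that
Assumption~\ref{ass:gap} has to be read as a hypothesis of
\cite[Theorems~13 and~16]{PQS}.

\begin{example}\label{ex:gap}
On $\scrH=\R^2$, with $\Pi$ the projection onto $[-1,1]$, let
\[
\opA(x)=(-x_2,\;x_1-2),\qquad\opD=0,\qquad
\opB(x)=\Bigl(x_1-\Pi(x_1),\;\frac{x_2^3}{1+x_2^2}\Bigr).
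\]
Each component of $\opB$ is a nondecreasing $2$-Lipschitz function of the
corresponding coordinate, so we may take $\mu=1/2$, as well as $\eta=1$. The
operator $\opB$ is coercive, because $\inner{\opB(x),x}\ge\norm x^2-\norm x-1$.
Assumption~\ref{ass:data} holds with $\zer(\Phi)=\scrC=[-1,1]\times\{0\}$, so
$z=0$. Choose
\[
\eps=(1+t)^{-1/10},\qquad\beta=(1+t)^{1/5},\qquad\gamma=1,\qquad\lambda=\frac1{2L}.
\]
Then Assumption~\ref{ass:params} holds, $\beta$ increases and
$\eps\beta\to\infty$. The quantities $\lambda\eps$, $\omega$ and
$\abs{\dot\eps}+\abs{\dot\beta}$ are of exact order $t^{-3/10}$, $t^{-3/5}$ and
$t^{-4/5}$, so \eqref{eq:oldFB} and \eqref{eq:oldFBF} hold as well.

Pairing the equation $(\opA+V_t)(\bar x)=0$ with $\bar x$ gives
$\beta\inner{\opB(\bar x),\bar x}\le2\bar x_2$, so $\bar x$ is bounded. Both
systems satisfy \eqref{eq:diss} with $m=\lambda$ and $k=1/2=1-\lambda L$. Neither
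this fact nor Step~2 above uses Assumption~\ref{ass:gap}. In view of
Remark~\ref{rem:FBF}, we get $x(t)-\bar x(t)\to0$ for both systems.

Suppose that $\bar x(t)\to0$. For large $t$, the equation for $\bar x$ then reads
\[
\bar x_2=\eps\bar x_1,\qquad
2=\bar x_1+\eps\bar x_2+\frac{\beta\eps^3\bar x_1^3}{1+\bar x_2^2}.
\]
This is impossible, since $\beta\eps^3\to0$. Hence no solution of either system
converges to $z$.
\end{example}

\section{Conclusion}

Both convergence theorems follow from the two-point inequality \eqref{eq:two},
which does not depend on the dynamics, and the dissipation inequality
\eqref{eq:diss}, which takes a few lines for each system. In the energy argument,
the only information used about the derivatives of the parameters is the sign of
$\dot\eps$. We do not know whether Theorem~\ref{th:FBF} remains true when neither
(a) nor (b) is assumed.

\end{document}
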